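# Exact Sensitivity Analysis for Matched Observational Studies with Continuous Exposures, Arbitrary Outcomes and Heterogeneous Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensitivity analysis asks how large a $p$-value can become under a given amount of unmeasured confounding. For matched studies with continuous exposures, Zhang, Small and Heng (2024) answered this question in closed form under three conditions: a binary outcome, Fisher's sharp null, and Rosenbaum's log-linear dose model. We weaken all three.

First, their formula remains the exact worst case when the null says only that no unit is harmed by a higher dose, and the model bounds only the odds of exchanging two adjacent doses. It also extends sharply to non-zero, unit-specific effects. Second, under the same null and model, we construct a closed-form stochastically dominating distribution for the ranks of an arbitrary real outcome. It reduces to theirs for binary outcomes and cannot be replaced by a smaller one. It belongs to the enlarged model exactly when the odds bounds are constant within each set, and it is then the Mallows distribution. Third, within Rosenbaum's model, worst-case $p$-values of rank statistics and additive statistics remain valid under the no-harm null, for any outcome. Fourth, we give simultaneous confidence limits for the number of harmed units and for the number of preventable cases, with no restriction on the dose–response curves. All results hold in finite samples.

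## 1 Introduction

### 1.1 Motivating example

Gibson et al. (2022) linked blood lead measurements of North Carolina children to later delinquency records. Zhang, Small and Heng (2024), hereafter ZSH, formed 2007 matched sets from these data and computed how much hidden bias would explain the association.

Their analysis leaves three questions open.

- The null hypothesis is that lead changes no child's outcome. Is rejecting it also evidence against the larger hypothesis that lead harms no child?
- The hidden bias is one number per child, acting log-linearly at every dose. What if different confounders operate at low and at high exposures?
- The outcome is an indicator. Is there a comparable exact analysis for the number or severity of offences?

### 1.2 Previous literature and our contributions

Sensitivity analysis for binary exposures is classical (Rosenbaum, 1987, 2002; Rosenbaum and Krieger, 1990), and Rosenbaum (1989) treated doses in matched pairs. For general matched sets, the main theorem of ZSH (their Theorem 1 and Corollary 1) uses Holley's inequality to show that the least favourable confounder equals the binary outcome. Zhang and Heng (2024) allow general outcomes and average-effect nulls, with asymptotic guarantees. Their test of the sharp null solves a linear program with $n!$ variables for each set of size $n$. Chiu and Kang (2025) obtain exact worst cases for contingency tables under the sharp null. Beyond binary outcomes, they require the confounder's coefficient to take only two values across doses.

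A second literature weakens the sharp null. For binary treatments, Caughey et al. (2023) show that many randomization tests are valid for bounded nulls, and they infer quantiles of individual effects; see also Su and Li (2024) and Du and Li (2026). For ordered exposures in experiments with a known design, Huang, Li and Toulis (2025) and Liu, Shaikh and Zhong (2026) build special tests of monotone nulls.

We treat an unknown dose assignment and unknown dose–response curves together. Theorem 1 contains the theorem of ZSH, and Theorems 2 and 3 carry it to arbitrary outcomes. Table 1 summarizes the comparison.

**Table 1.** Closed-form bounding distributions for general matched sets with doses.

| | Outcome | Null | Assignment model | Status |
|---|---|---|---|---|
| ZSH | binary | sharp | log-linear | attained |
| Theorem 1 | binary | no harm, or bounded log-odds slopes | adjacent odds | sharp |
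| Theorems 2, 3 | any | no harm (rank statistics) | adjacent odds | minimal; attained iff the odds bounds are constant within sets |

## 2 Review and Preliminary Results

### 2.1 Notation for matched observational studies with continuous exposures

There are $I$ matched sets. Set $i$ has units $j=1,\dots,n_i$ and doses $z_{i1}\le\dots\le z_{in_i}$, and $N=\sum_i n_i$. We call $k$ the *position* of $z_{ik}$ and write $X_{ik}$ for the unit in that position. Units with tied doses are placed in uniformly random order. Thus $X$ is a random element of the product $\mathfrak S=\prod_i\mathfrak S_{n_i}$ of symmetric groups. Unit labels are fixed before assignment.

Unit $ij$ has real potential outcomes $r_{ij}(z)$, $z\in\widetilde Z\subseteq\mathbb R$. The observed outcomes, listed in dose order, are
$$Y_{ik}=r_{iX_{ik}}(z_{ik}).$$
Probabilities are conditional on the potential outcomes, the confounders and the doses present in each set. Regarding large outcomes as harmful, we consider
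$$H_F:\ \text{every } r_{ij}\text{ is constant},\qquad H_\le:\ \text{every } r_{ij}\text{ is non-increasing}.$$
A $p$-value is *valid* if $\mathrm{pr}(p\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$.

**Definition 1.** A *sorting exchange* in an array $y=(y_{ik})$ interchanges two entries $y_{il}>y_{ik}$ with $l<k$. A function $f(y)$ is *isotonic* if no sorting exchange decreases it.

These are the arrangement-increasing functions of Hollander, Proschan and Sethuraman (1977). For binary outcomes they are the conditionally isotonic statistics of ZSH.

Let $\sigma_i(k)$ be the rank of $Y_{ik}$ within set $i$, with ties broken by unit label, so that $\sigma\in\mathfrak S$. Two classes of statistics will be important.

- A *rank statistic* is an isotonic function of $\sigma$. Examples are the stratified Kendall and Spearman statistics.
- An *additive statistic* is $\sum_{i,k}q_{ik}(Y_{ik})$, for fixed functions such that each $q_{i,k+1}-q_{ik}$ is non-decreasing. It is isotonic. An example is the permutational $t$-statistic $\sum_{i,k} z_{ik}Y_{ik}$.

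For random elements of $\mathfrak S$, write $\pi\preceq\pi'$ if $Ef(\pi)\le Ef(\pi')$ for every isotonic $f$.

### 2.2 The Rosenbaum model and the adjacent-odds model

Fix constants $\Gamma_{ik}\ge1$ for $1\le k<n_i$, and put $w_{ik}=\prod_{l<k}\Gamma_{il}$. The *standard choice* is
$$\Gamma_{ik}=\exp\{\gamma(z_{i,k+1}-z_{ik})\},\qquad\gamma\ge0 .$$
Let $\mathcal R$ be the class of laws
$$\mathrm{pr}_u(X=x)\ \propto\ \prod_{i,k}w_{ik}^{\,u_{ix_{ik}}},\qquad u\in[0,1]^N.\tag{1}$$
With the standard choice, this is the model of Rosenbaum (1989) used by ZSH.

Let $x^{ik}$ denote $x$ with the occupants of positions $k$ and $k+1$ of set $i$ interchanged.

**Definition 2.** The *adjacent-odds model* $\mathcal A$ consists of all laws on $\mathfrak S$ satisfying
$$\mathrm{pr}(X=x^{ik})\le\Gamma_{ik}\,\mathrm{pr}(X=x)\qquad\text{for all }x,i,k.\tag{2}$$

Under (1), such an interchange multiplies the probability by a power of $\Gamma_{ik}$ with exponent in $[-1,1]$. Hence $\mathcal R\subseteq\mathcal A$. For a single set with all $\Gamma_{ik}>1$, the dimensions of the two models are $n_i-1$ and $n_i!-1$.

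With the standard choice, (2) holds whenever doses are drawn independently from arbitrary unit-specific densities whose odds ratios between $z$ and $z'$ are at most $e^{\gamma|z-z'|}$ within a set. Dalal and Tchetgen Tchetgen (2025) study population models of this kind. The inequalities (2) are also among the constraints that Zhang and Heng (2024) derive from (1). The model $\mathcal A$ does not require independence between sets.

We use the following result.

**Lemma 1** (Holley, 1974). *Let $P$ and $Q$ be positive probability mass functions on a finite distributive lattice, with $Q(s\vee s^*)P(s\wedge s^*)\ge Q(s)P(s^*)$ for all $s,s^*$. Then $E_Qf\ge E_Pf$ for every order-preserving real function $f$.*

## 3 Sensitivity Analysis with Binary Outcomes: Beyond the Sharp Null

In this section outcomes are binary and may be random. Unit $ij$ has a risk curve $\rho_{ij}:\widetilde Z\to[0,1]$. Given $X$, the $Y_{ik}$ are independent Bernoulli variables with means $\rho_{iX_{ik}}(z_{ik})$. Fixed potential outcomes are the case $\rho_{ij}=r_{ij}$. For $\beta\ge0$, consider
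$$H_{\le\beta}:\quad \rho_{ij}(z')\{1-\rho_{ij}(z)\}\le e^{\beta(z'-z)}\rho_{ij}(z)\{1-\rho_{ij}(z')\}\quad\text{for all }i,j\text{ and }z<z'.$$
This says that no unit's log odds rise faster than $\beta$. Baseline risks and shapes may differ arbitrarily between units. For $\beta=0$ it is the no-harm null.

Let $S_i=\{k:Y_{ik}=1\}$ and $M_i=|S_i|$. Given $M=m$, the array $S=(S_1,\dots,S_I)$ lies in the distributive lattice $\Omega_m$ used by ZSH. Each $s_i$ is listed in increasing order, and the order, join and meet are taken entry by entry. Identifying $Y$ with $S$, isotonic statistics are the order-preserving functions on $\Omega_m$. Define
$$Q_{\beta,m}(s)\ \propto\ \prod_i\prod_{k\in s_i}w_{ik}e^{\beta z_{ik}},\qquad s\in\Omega_m.\tag{3}$$
The worst-case law of ZSH is $Q_{0,m}$.

**Theorem 1.** *Suppose that the law of $X$ is in $\mathcal A$ and that $H_{\le\beta}$ holds. If $\mathrm{pr}(M=m)>0$, the conditional law $P_m$ of $S$ given $M=m$ satisfies*
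$$Q_{\beta,m}(s\vee s^*)\,P_m(s\wedge s^*)\ \ge\ Q_{\beta,m}(s)\,P_m(s^*)\qquad\text{for all }s,s^*\in\Omega_m .$$

Proofs of the theorems are in Appendix A.

**Corollary 1.** *For every isotonic $f$ and all $m$ and $t$,*
$$\sup\ \mathrm{pr}\{f(S)\ge t\mid M=m\}=Q_{\beta,m}(f\ge t),\tag{4}$$
*where the supremum is over all laws in $\mathcal A$ and all risk curves in $H_{\le\beta}$ with $\mathrm{pr}(M=m)>0$. For $\beta=0$ it is attained. The right side, evaluated at the observed $M$ and $f(S)$, is a valid $p$-value for $H_{\le\beta}$.*

*Proof.* Write $Q=Q_{\beta,m}$. Since $Q(s\vee s^*)Q(s\wedge s^*)=Q(s)Q(s^*)$, the inequality of Theorem 1 also holds with $(1-\varepsilon)P_m+\varepsilon Q$ in place of $P_m$. Apply Lemma 1 to $1\{f\ge t\}$ and let $\varepsilon\to0$. This proves "$\le$", and hence validity.

For the reverse inequality, use (1) with $u_{ij}=1$ for $m_i$ units of set $i$ and $u_{ij}=0$ for the others. Give the latter units risk zero. If the former have risk one, then $P_m=Q_{0,m}$. If they have risk $\rho(z)=\varepsilon e^{\beta z}/(1+\varepsilon e^{\beta z})$, then $P_m(s)\propto\prod_i\prod_{k\in s_i}w_{ik}\rho(z_{ik})$. This tends to $Q_{\beta,m}$ as $\varepsilon\to0$. ∎

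Thus enlarging both the null and the assignment model does not change the $p$-value of ZSH. With the standard choice, $H_{\le\beta}$ is tested by replacing $\gamma$ with $\gamma+\beta$ in their formula.

In particular, take the exact lower confidence limit for the slope in conditional logistic regression, subtract $\gamma$, and truncate at zero. The result is a lower confidence limit for the least $\beta\ge0$ such that $H_{\le\beta}$ holds. No logistic model or common effect is assumed.

## 4 Sensitivity Analysis with Arbitrary Outcomes

### 4.1 A closed-form bounding distribution via sequential ranks

We return to fixed, real potential outcomes. The *sequential ranks* of $\pi\in\mathfrak S_n$ are
$$L_k(\pi)=\#\{l\le k:\pi(l)\le\pi(k)\},\qquad k=1,\dots,n.$$
The next lemma is known. The coordinatewise order in it is a form of the middle order of Bouvel, Ferrari and Tenner (2024). We include a proof in the appendix.

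**Lemma 2.** *The map $L$ is a bijection from $\mathfrak S_n$ onto $\prod_{k=1}^n\{1,\dots,k\}$. If $L_k(\pi)<k$, raising $L_k$ by one while fixing the other coordinates interchanges $\pi(k)$ with the smallest larger entry to its left. Hence an isotonic function of $\pi$ is coordinatewise non-decreasing in $L(\pi)$.*

Let $e_m$ be the $m$th elementary symmetric polynomial, with $e_0=1$ and $e_{-1}=0$, and put
$$\theta_{ik}(m)=\frac{w_{ik}\,e_{m-1}(w_{i1},\dots,w_{i,k-1})}{e_m(w_{i1},\dots,w_{ik})},\qquad 0\le m\le k.\tag{5}$$
These are inclusion probabilities of conditional Poisson sampling (Hájek, 1964; Chen and Liu, 1997). They are non-decreasing in $m$ and run from $0$ to $1$, as Lemma 4 confirms. We may therefore take **independent** variables $L^+_{ik}\in\{1,\dots,k\}$ with
$$\mathrm{pr}(L^+_{ik}>k-m)=\theta_{ik}(m).\tag{6}$$
Let $\sigma^+\in\mathfrak S$ have sequential ranks $L^+$.

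To handle unknown effects, we compare units at a common dose. Order the units of set $i$ *at dose $z$* by $r_{ij}(z)$, breaking ties by label, and define
$$\widetilde L_{ik}=\text{the rank of unit }X_{ik}\text{ among }X_{i1},\dots,X_{ik}\text{ at dose }z_{ik}.$$
These counterfactual ranks are unobserved, but their law can be bounded without any null hypothesis.

**Theorem 2.** *For arbitrary potential outcomes, every law in $\mathcal A$, and every coordinatewise non-decreasing $g$,*
$$E\,g(\widetilde L)\le E\,g(L^+).$$

For an array $y$ and $\pi\in\mathfrak S$, let $y[\pi]$ be the array whose $(i,k)$ entry is the $\pi_i(k)$th smallest entry of $y_i$. Thus $Y=Y[\sigma]$. For an isotonic $f$, define
$$p^+(y)=\mathrm{pr}\{f(y[\sigma^+])\ge f(y)\}.\tag{7}$$

**Corollary 2.** *For every law in $\mathcal A$, the hypothesis $H_\le$ implies*
$$\sigma\preceq\sigma^+ .$$
*Consequently $p^+(\sigma)$ is valid under $H_\le$ for every rank statistic, and $p^+(Y)$ is valid under $H_F$ for every isotonic statistic.*

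*Proof.* For $l<k$, $H_\le$ gives $r_{iX_{il}}(z_{ik})\le Y_{il}$. So if unit $X_{il}$ is below unit $X_{ik}$ in the observed ranking, it is also below it at dose $z_{ik}$. Therefore
$$L_k(\sigma_i)\le\widetilde L_{ik}\qquad\text{under }H_\le.\tag{8}$$
Lemma 2 and Theorem 2 now give $\sigma\preceq\sigma^+$. For validity, apply this to $1\{f(\cdot)\ge t\}$ and to $1\{f(Y[\cdot])\ge t\}$. The second function is non-random under $H_F$, because the order statistics of each $Y_i$ are then fixed. ∎

The numbers (5) for set $i$ take $O(n_i^2)$ arithmetic operations. Kendall's count of concordant pairs is $\sum_{i,k}\{L_k(\sigma_i)-1\}$, so its bounding distribution is a convolution of the laws (6).

### 4.2 Optimality of the bounding distribution

For $\pi\in\mathfrak S_n$, let $U_m(\pi)=\{k:\pi(k)>n-m\}$ be the positions of its $m$ largest entries. Let $\operatorname{con}(\pi)=\#\{l<k:\pi(l)<\pi(k)\}$. Say that a random $\sigma^\circ\in\mathfrak S$ *bounds $\mathcal R$* if $\sigma\preceq\sigma^\circ$ under $H_F$ for every law in $\mathcal R$.

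**Theorem 3.**

(a) *For every $m=(m_1,\dots,m_I)$, the array $(U_{m_i}(\sigma_i^+))_i$ has law $Q_{0,m}$. In particular, for binary outcomes (7) is the worst-case $p$-value of ZSH.*

(b) *Suppose that $\Gamma_{ik}=\Gamma_i$ for all $i,k$. Then*
$$\mathrm{pr}(\sigma^+=\pi)=\prod_i\frac{\Gamma_i^{\operatorname{con}(\pi_i)}}{\prod_{k=1}^{n_i}(1+\Gamma_i+\dots+\Gamma_i^{k-1})}.\tag{9}$$
*For any outcomes satisfying $H_F$, some law in $\mathcal A$ gives $\sigma$ this distribution. Hence, for every rank statistic and every $t$,*
$$\max_{\mathcal A,\ H_\le}\mathrm{pr}\{f(\sigma)\ge t\}=\mathrm{pr}\{f(\sigma^+)\ge t\},$$
*and under $H_F$, (7) is the exact worst-case $p$-value over $\mathcal A$ for every isotonic statistic.*

(c) *Let the $\Gamma_{ik}$ be arbitrary and let $\sigma^\circ$ bound $\mathcal R$. Then $Ef(\sigma^\circ)\ge Ef(\sigma^+)$ for every $f(\pi)=\sum_{i,k}a_i(k)\,b_i(\pi_i(k))$ with non-decreasing $a_i$ and $b_i$. If also $\sigma^\circ\preceq\sigma^+$, then $\sigma^\circ$ and $\sigma^+$ have the same law.*

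(d) *If, under $H_F$, some law in $\mathcal A$ produces a $\sigma$ that bounds $\mathcal R$, then $\Gamma_{ik}$ does not depend on $k$.*

The law (9) is that of Mallows (1957). Part (b) applies to the standard choice when doses are equally spaced within sets. It applies to any doses under the scale-free model in which a single $\Gamma$ bounds the odds for all neighbours in dose order. For pairs, that model is Rosenbaum's usual bound.

Part (d) shows that (b) covers every case in which $\mathcal A$ has a member that is least favourable for all rank statistics. Part (c) shows that $\sigma^+$ is a minimal bounding distribution even for the smaller model $\mathcal R$.

### 4.3 Worst-case $p$-values within the Rosenbaum model

For one particular statistic and threshold, the maximum over $\mathcal R$ can be smaller than (7). Take one triple with $\Gamma_{11}=\Gamma_{12}=2$, under $H_F$, with units labelled in outcome order. By (9), the largest probability of perfect concordance over $\mathcal A$ is $8/21\approx0.381$. Under (1), with $a=2^{u_1-u_2}$ and $b=2^{u_2-u_3}$, the probability is
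$$\{1+(a+b)(1+ab)+a^2b^2\}^{-1}.$$
Since $ab\ge1/2$, this is at most $(5/4+3/\sqrt2)^{-1}\approx0.297$.

An investigator who accepts (1) may therefore prefer to maximize over $\mathcal R$. The sharp null can still be dropped at no cost. Let $\sigma^u$ be defined like $\sigma$, with $u_{ij}$ in place of the outcome of unit $ij$. Let $R_{ij}$ be the observed outcome of unit $ij$.

**Theorem 4.** *Assume $H_\le$, with arbitrary real outcomes.*

(a) *Under $\mathrm{pr}_u$ we have $\sigma\preceq\sigma^u$. Hence, for every rank statistic and every $t$,*
$$\max_{\mathcal R,\ H_\le}\mathrm{pr}\{f(\sigma)\ge t\}=\max_{\mathcal R,\ H_F}\mathrm{pr}\{f(\sigma)\ge t\}.$$

(b) *Let $X$ have any law $P$ on $\mathfrak S$, and let $T(x,R)=\sum_{i,k}q_{ik}(R_{ix_{ik}})$ be an additive statistic. Then*
$$p_P=P\{x':T(x',R)\ge T(X,R)\}$$
*is valid. So is its supremum over any class of laws containing $P$, and so is $p^+(Y)$ if $P\in\mathcal A$.*

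**Remark 1.** Corollary 1 covers every isotonic statistic under $H_\le$. With three outcome levels, some restriction on the statistic is necessary. Take $I$ randomized pairs. In each, one unit has outcome $0$ at both doses, and the other has outcome $2$ at the low dose and $1$ at the high dose. Then $H_\le$ holds. The statistic $T=\sum_i1\{Y_i=(0,1)\}$ is isotonic and is $\mathrm{Binomial}(I,1/2)$. Its permutation $p$-value is $2^{-T}$, which tends to zero in probability.

## 5 Confidence Limits for Unrestricted Dose–Response Curves

### 5.1 The number of harmed units

Theorem 2 supplies a pivot in the sense of Rosenbaum (2001). We use it to obtain a dose analogue of the simultaneous limits of Caughey et al. (2023) and Su and Li (2024). Define
$$\tau_{ij}=\sup_{z<z'}\frac{r_{ij}(z')-r_{ij}(z)}{z'-z},\qquad \nu(c)=\#\{(i,j):\tau_{ij}>c\}.$$
Thus $\nu(0)$ counts the units harmed by some increase in dose.

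Fix weights $v_{ik}\ge0$, and let $\kappa$ be the $1-\alpha$ quantile of $\sum_{i,k}v_{ik}(L^+_{ik}-1)$. For each position $(i,l)$, compute
$$D_{il}(c)=\sum_{k>l}v_{ik}\,1\{Y_{ik}>Y_{il}+c(z_{ik}-z_{il})\}.$$
Delete the largest of these $N$ numbers one at a time, until the remaining sum is at most $\kappa$. Let $\widehat\nu(c)$ be the number of deletions.

**Theorem 5.** *For arbitrary potential outcomes and every law in $\mathcal A$,*
$$\mathrm{pr}\{\nu(c)\ge\widehat\nu(c)\text{ for all }c\in\mathbb R\}\ge1-\alpha .$$

### 5.2 Attributable effects without monotonicity

For fixed binary outcomes, ZSH define a threshold attributable effect under the assumption that every $r_{ij}$ is non-decreasing. Their Remark 1 asks for an estimand that is meaningful without this assumption. Put
$$\underline r_{ij}(z)=\min_{z'\le z}r_{ij}(z'),\qquad \underline Y_{ik}=\underline r_{iX_{ik}}(z_{ik}),\qquad \mathrm{PC}(c)=\sum_{i,k}1\{z_{ik}>c\}(Y_{ik}-\underline Y_{ik}).$$
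Then $\mathrm{PC}(c)$ counts the *preventable cases*: cases with dose above $c$ that some lower dose would have avoided. If the curves are non-decreasing and the lowest possible dose is zero, it equals their threshold attributable effect.

Fix an isotonic statistic. Let $\mathcal C$ be the set of binary arrays $y\le Y$ that have $p^+(y)>\alpha$ and agree with $Y$ wherever $z_{ik}$ is the lowest possible dose. The minimum over an empty set is taken to be $+\infty$.

**Corollary 3.** *For arbitrary binary potential outcomes and every law in $\mathcal A$, with probability at least $1-\alpha$,*
$$\mathrm{PC}(c)\ge\min_{y\in\mathcal C}\sum_{i,k}1\{z_{ik}>c\}(Y_{ik}-y_{ik})\qquad\text{for all }c.$$

*Proof.* The curves $\underline r_{ij}$ satisfy $H_\le$. By Corollary 1 and Theorem 3(a), $p^+(\underline Y)>\alpha$ with probability at least $1-\alpha$. On that event $\underline Y\in\mathcal C$. ∎

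This is the one-sided form of the test inversion that ZSH describe. Its lower limit therefore keeps a causal meaning when monotonicity fails.

## 6 Application: The Matched Study of Lead Exposure

For the number of cases with blood lead above 3.5 µg/dL, ZSH report worst-case $p$-values of 0.021, 0.034 and 0.052 at $e^\gamma=1$, $1.125$ and $1.25$. We have not reanalysed the data. By Corollary 1, and up to any numerical approximation in those figures, they are also the worst-case $p$-values for the hypothesis that more lead raises no child's risk. This holds for every assignment law satisfying (2), including laws with dose-specific confounders or dependence between matched sets.

## 7 Discussion

The theorem of ZSH needs neither the sharp null nor the log-linear model. Its worst-case law is the two-level projection of an explicit law on permutations, and that law gives a finite-sample sensitivity analysis for any ordered outcome.

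Two questions remain. First, with three or more outcome levels, we have no closed form for the maximum tail probability of a general statistic over $\mathcal R$, or over $\mathcal A$ with unequal $\Gamma_{ik}$. In those cases (7) can be conservative, and by Theorem 3(c) no stochastically smaller bounding distribution exists. Second, our nulls restrict individual curves. Sudijono, Dobriban and Tchetgen Tchetgen (2026) prove finite-sample validity under average-effect nulls for certain two-arm experiments with binary outcomes. We do not know whether their result has an analogue for doses with hidden bias.

## References

Bouvel, M., Ferrari, L. and Tenner, B. E. (2024). Between weak and Bruhat: the middle order on permutations. Preprint.

Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. *J. R. Statist. Soc. B* 85, 1471–1491.

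Chen, S. X. and Liu, J. S. (1997). Statistical applications of the Poisson-binomial and conditional Bernoulli distributions. *Statistica Sinica* 7, 875–892.

Chiu, E. K. and Kang, H. (2025). Exact, nonparametric sensitivity analysis for observational studies of contingency tables. arXiv:2507.17207.

Dalal, A. and Tchetgen Tchetgen, E. J. (2025). Partial identification of causal effects for endogenous continuous treatments. arXiv:2508.13946.

Du, J. and Li, X. (2026). Sharp design-based inference for quantiles of individual treatment effects. arXiv:2611.00607.

Gibson, J. M., MacDonald, J. M., Fisher, M., Chen, X., Pawlick, A. and Cook, P. J. (2022). Early life lead exposure from private well water increases juvenile delinquency risk among US teens. *Proc. Natl. Acad. Sci.* 119.

Hájek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* 35, 1491–1523.

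Hollander, M., Proschan, F. and Sethuraman, J. (1977). Functions decreasing in transposition and their applications in ranking problems. *Ann. Statist.* 5, 722–733.

Holley, R. (1974). Remarks on the FKG inequalities. *Comm. Math. Phys.* 36, 227–231.

Huang, S., Li, X. and Toulis, P. (2025). Finite-sample valid randomization tests for monotone spillover effects. arXiv:2501.02454.

Liu, J., Shaikh, A. M. and Zhong, L. (2026). Randomization tests in randomized saturation designs. arXiv:2607.04257.

Mallows, C. L. (1957). Non-null ranking models. I. *Biometrika* 44, 114–130.

Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17, 497–510.

Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. *Biometrika* 74, 13–26.

Rosenbaum, P. R. (1989). Sensitivity analysis for matched observational studies with many ordered treatments. *Scand. J. Statist.* 16, 227–236.

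Rosenbaum, P. R. (2001). Effects attributable to treatment: inference in experiments and observational studies with a discrete pivot. *Biometrika* 88, 219–231.

Rosenbaum, P. R. (2002). *Observational Studies*, 2nd ed. Springer.

Rosenbaum, P. R. (2011). Some approximate evidence factors in observational studies. *J. Amer. Statist. Assoc.* 106, 285–295.

Rosenbaum, P. R. and Krieger, A. M. (1990). Sensitivity of two-sample permutation inferences in observational studies. *J. Amer. Statist. Assoc.* 85, 493–498.

Su, Y. and Li, X. (2024). Treatment effect quantiles in stratified randomized experiments and matched observational studies. *Biometrika* 111. arXiv:2208.11798.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

Zhang, J. and Heng, S. (2024). Bridging the gap between design and analysis: randomization inference and sensitivity analysis for matched observational studies with treatment doses. arXiv:2409.12848.

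Zhang, J., Small, D. and Heng, S. (2024). Sensitivity analysis for matched observational studies with continuous exposures and binary outcomes. *Biometrika* 111. arXiv:2401.06909.

## Appendix A: Technical Proofs

### A.1 Proof of Theorem 1

We begin with an inequality for two units.

**Lemma 3.** *Let $B,\Gamma\ge1$, and let $\lambda,\lambda'>0$ have ratio in $[1/\Gamma,\Gamma]$. Let $a,a',b,b'\in[0,1]$ satisfy $a'(1-a)\le Ba(1-a')$ and $b'(1-b)\le Bb(1-b')$. Then*
$$\lambda(1-a)b'+\lambda'(1-b)a'\ \le\ B\Gamma\{\lambda a(1-b')+\lambda'b(1-a')\}.$$

*Proof.* By symmetry assume $a\le b$. Put $d_a=1+(B-1)a$ and $d_b=1+(B-1)b$, so that $1\le d_a\le d_b$. The hypotheses say that $a'\le Ba/d_a$ and $b'\le Bb/d_b$. The left side is non-decreasing and the right side non-increasing in $a'$ and $b'$. We may therefore assume that both bounds are equalities. Then $1-a'=(1-a)/d_a$ and $1-b'=(1-b)/d_b$.

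Set $\mu=\lambda/d_b$, $\mu'=\lambda'/d_a$, $\xi=(1-a)b$ and $\eta=a(1-b)$. Then $\mu\le\Gamma\mu'$ and $\xi\ge\eta\ge0$. The right side minus the left side, divided by $B$, equals
$$\xi(\Gamma\mu'-\mu)+\eta(\Gamma\mu-\mu')\ \ge\ \eta(\Gamma-1)(\mu+\mu')\ \ge\ 0.\qquad∎$$

*Proof of Theorem 1.* Suppose that $s'$ is obtained from $s$ by an *elementary move*, in which a case in set $i$ moves from position $k$ to a position $k+1\notin s_i$. Put $B=\exp\{\beta(z_{i,k+1}-z_{ik})\}$, and partition $\mathfrak S$ into pairs $\{x,x^{ik}\}$.

Fix one pair, with probabilities $\lambda$ and $\lambda'$. Both are positive, because adjacent interchanges connect $\mathfrak S$ and (2) holds. Let $a,a'$ be the risks of unit $x_{ik}$ at doses $z_{ik},z_{i,k+1}$, and let $b,b'$ be those of unit $x_{i,k+1}$.

All other positions have the same occupants under $x$ and $x^{ik}$, and the same outcomes under $s$ and $s'$. They contribute a common factor $C\ge0$. The contributions of this pair to $\mathrm{pr}(S=s')$ and $\mathrm{pr}(S=s)$ are therefore
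$$C\{\lambda(1-a)b'+\lambda'(1-b)a'\}\quad\text{and}\quad C\{\lambda a(1-b')+\lambda'b(1-a')\}.$$
Applying Lemma 3 and summing over pairs gives $P_m(s')\le B\Gamma_{ik}P_m(s)$. For $Q=Q_{\beta,m}$, (3) gives $Q(s')=B\Gamma_{ik}Q(s)$. Thus $h=P_m/Q$ does not increase under an elementary move.

If $s$ is strictly below $s^*$, choose a set in which they differ, and raise by one the largest entry of $s_i$ that differs from its counterpart in $s_i^*$. This is an elementary move, and the result is still at or below $s^*$. By iteration, $h$ is order-reversing on $\Omega_m$. Finally, by the product form (3),
$$Q(s\vee s^*)P_m(s\wedge s^*)=Q(s)Q(s^*)h(s\wedge s^*)\ge Q(s)Q(s^*)h(s^*)=Q(s)P_m(s^*).\qquad∎$$

### A.2 Proof of Theorem 2

*Proof of Lemma 2.* We have $L_n(\pi)=\pi(n)$, and $L_1,\dots,L_{n-1}$ depend only on the relative order of the first $n-1$ entries. Bijectivity follows by induction.

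Suppose that $L_k(\pi)<k$. Let $\pi(l)$ be the smallest entry with $l<k$ that exceeds $\pi(k)$. None of the first $k$ entries lies strictly between $\pi(k)$ and $\pi(l)$. Interchanging them therefore preserves the relative order of the first $k-1$ entries and raises $L_k$ by one. It also preserves the set of the first $k$ entries and each later entry, hence $L_{k+1},\dots,L_n$. This interchange is a sorting exchange. ∎

**Lemma 4.** *Let $k$ units be arranged in positions $1,\dots,k$ by a law satisfying (2) with constants $\Gamma_{i1},\dots,\Gamma_{i,k-1}$. Let $J$ be a fixed set of $m$ of these units. The probability that position $k$ is occupied by a member of $J$ is at most $\theta_{ik}(m)$, with equality under (1) for $u=1_J$. Moreover,*
$$0=\theta_{ik}(0)\le\theta_{ik}(1)\le\dots\le\theta_{ik}(k)=1.$$

*Proof.* Give the units the constant binary outcomes $1_J$. The function $1\{k\in S\}$ is isotonic, and its mean under $Q_{0,m}$ is (5). Corollary 1 and its proof give the bound and the equality. For $m<k$, take $J'\supset J$ of size $m+1$. Under $u=1_J$,
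$$\theta_{ik}(m)=\mathrm{pr}_u(X_k\in J)\le\mathrm{pr}_u(X_k\in J')\le\theta_{ik}(m+1).$$
The two endpoint values follow from (5). ∎

*Proof of Theorem 2.* Reveal the $X_{ik}$ one at a time, set by set, and within each set **from the highest position downwards**. Index the steps by $t=1,\dots,N$, and index $\widetilde L$ and $L^+$ in the same way. Let $\mathcal G_t$ be the information revealed in the first $t$ steps.

Suppose that step $t$ reveals $X_{ik}$. The unordered set $\{X_{i1},\dots,X_{ik}\}$ is determined by $\mathcal G_{t-1}$, so $\widetilde L_t$ is $\mathcal G_t$-measurable. Given $\mathcal G_{t-1}$, the arrangement of these $k$ units satisfies (2). To see this, fix the revealed coordinates and sum (2) over all arrangements of the later sets.

Let $J$ consist of the $m$ highest of these $k$ units at dose $z_{ik}$. The set $J$ is also determined by $\mathcal G_{t-1}$, and $\widetilde L_t>k-m$ exactly when $X_{ik}\in J$. By Lemma 4,
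$$\mathrm{pr}(\widetilde L_t>k-m\mid\mathcal G_{t-1})\le\theta_{ik}(m)=\mathrm{pr}(L^+_t>k-m).\tag{10}$$

Conditional bounds of this kind combine in a standard way, as for evidence factors (Rosenbaum, 2011). Take $L^+$ independent of $X$, and put
$$W_t=(\widetilde L_1,\dots,\widetilde L_t,L^+_{t+1},\dots,L^+_N).$$
Conditioning on $\mathcal G_{t-1}$ and $L^+_{t+1},\dots,L^+_N$ fixes every coordinate of $W_t$ and $W_{t-1}$ except the $t$th. So (10) gives $Eg(W_t)\le Eg(W_{t-1})$. Since $W_N=\widetilde L$ and $W_0=L^+$, the theorem follows. ∎

### A.3 Proof of Theorem 3

The classes $\mathcal A$ and $\mathcal R$ are invariant under relabelling units within sets. Under $H_F$ we may therefore label the units in outcome order, so that $\sigma=X$. We omit $i$ when working within one set.

(a) The $\sigma_i^+$ are independent, so it suffices to treat one set. The argument is the sequential construction of a conditional Poisson sample. Write $e_m^{(n)}=e_m(w_1,\dots,w_n)$. We show by induction on $n$ that, for $|s|=m$,
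$$\mathrm{pr}\{U_m(\sigma^+)=s\}=\prod_{k\in s}w_k\Big/e_m^{(n)}.$$
This is trivial for $m\in\{0,n\}$, so let $0<m<n$. We have $n\in U_m(\sigma^+)$ exactly when $L_n^+>n-m$. This event is independent of the relative order of the first $n-1$ entries.

If $n\in s$, the other members of $s$ must be the top $m-1$ positions of that relative order. By induction the probability is
$$\theta_n(m)\prod_{k\in s\setminus\{n\}}w_k\Big/e_{m-1}^{(n-1)}.$$
If $n\notin s$, it is $\{1-\theta_n(m)\}\prod_{k\in s}w_k/e_m^{(n-1)}$. Both equal the claimed value, by (5) and the identity $e_m^{(n)}=e_m^{(n-1)}+w_ne_{m-1}^{(n-1)}$.

Finally, a binary $y$ with $m$ ones has the ones of $y[\pi]$ at $U_m(\pi)$.

(b) Here $w_k=\Gamma^{k-1}$. Put $[k]=1+\Gamma+\dots+\Gamma^{k-1}$. The Gaussian binomial identity states that
$$e_m(1,\Gamma,\dots,\Gamma^{k-1})=\Gamma^{m(m-1)/2}\prod_{a=1}^m\frac{[k-a+1]}{[a]}.$$
It gives $\theta_k(m)=\Gamma^{k-m}[m]/[k]$, and so $\mathrm{pr}(L_k^+=l)=\Gamma^{l-1}/[k]$. Since $\sum_k\{L_k(\pi)-1\}=\operatorname{con}(\pi)$, (9) follows.

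An adjacent interchange changes $\operatorname{con}$ by one. Hence (9), taken as the law of $X=\sigma$, satisfies (2). Corollary 2 shows that this law attains the stated maxima.

(c) In one set,
$$\sum_ka(k)b(\pi(k))=b(1)\sum_ka(k)+\sum_{m=1}^{n-1}\{b(n-m+1)-b(n-m)\}\sum_{k\in U_m(\pi)}a(k).$$
Each inner sum is isotonic and has a non-negative coefficient. By (a), its mean under $\sigma^+$ equals its mean under the law (1) in which $u$ indicates the top $m$ units. Since $\sigma^\circ$ bounds $\mathcal R$, its mean under $\sigma^\circ$ is at least as large. Summing over $m$ and $i$ proves the first claim.

Now suppose also that $\sigma^\circ\preceq\sigma^+$, and let $\Lambda(\pi)=\sum_{i,k}k\,\pi_i(k)$. Then $E\Lambda(\sigma^\circ)=E\Lambda(\sigma^+)$. Every sorting exchange raises $\Lambda$ by at least one, so $\Lambda+1_F$ and $\Lambda-1_F$ are isotonic for every $F\subseteq\mathfrak S$. Applying $\sigma^\circ\preceq\sigma^+$ to both gives $\mathrm{pr}(\sigma^\circ\in F)=\mathrm{pr}(\sigma^+\in F)$.

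(d) By Corollary 2 and part (c), such a $\sigma$ has the law of $\sigma^+$. Let $\mu$ be its marginal law in one set, and let $\pi^k$ denote $\pi$ with entries $k$ and $k+1$ interchanged. By (2), $\mu$ is positive and $\mu(\pi)\le\Gamma_k\mu(\pi^k)$ for all $\pi$.

Take $\pi_0$ with $\pi_0(k)<\pi_0(k+1)$. Put $m=n-\pi_0(k)$ and $s'=U_m(\pi_0)$, so that $k+1\in s'$ and $k\notin s'$. Let $s$ be $s'$ with $k+1$ replaced by $k$. The map $\pi\mapsto\pi^k$ is a bijection from $\{U_m=s'\}$ onto $\{U_m=s\}$, and (a) gives
$$\mu(U_m=s')=\Gamma_k\,\mu(U_m=s).$$
All the termwise inequalities must then be equalities. In particular, $\mu(\pi_0)=\Gamma_k\mu(\pi_0^k)$.

Starting from the identity, entries $k,k+1,k+2$ can be reversed by interchanges at $k,k+1,k$, or by interchanges at $k+1,k,k+1$. Each step reverses an increasing adjacent pair. Hence $\Gamma_k^2\Gamma_{k+1}=\Gamma_k\Gamma_{k+1}^2$, that is, $\Gamma_k=\Gamma_{k+1}$. ∎

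### A.4 Proof of Theorem 4

(a) Let $L^u$ be the sequential ranks of $\sigma^u$. By (8) and Lemma 2, it suffices to prove $Eg(\widetilde L)\le Eg(L^u)$ for coordinatewise non-decreasing $g$. The sets are independent under (1), so we may treat one set at a time. Put
$$V_k=(L_1^u,\dots,L_k^u,\widetilde L_{k+1},\dots,\widetilde L_n),$$
so that $V_0=\widetilde L$ and $V_n=L^u$.

Condition on $X_{k+1},\dots,X_n$ and on $L_1^u,\dots,L_{k-1}^u$. This fixes all coordinates of $V_{k-1}$ and $V_k$ except the $k$th. Exactly $k$ arrangements remain, one for each value $a=1,\dots,k$ of $L_k^u$. Let $\lambda_a$ be their conditional probabilities.

By Lemma 2, passing from $a$ to $a+1$ interchanges the unit at position $k$ with a unit at some position $l<k$ whose confounder is larger by some $\delta\ge0$. By (1), this multiplies the probability by $(w_k/w_l)^\delta\ge1$. Hence $\lambda_1\le\dots\le\lambda_k$.

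The $k$ arrangements have different occupants at position $k$, so $\widetilde L_k$ takes each value $1,\dots,k$ on exactly one of them. The conditional probability of $\{\widetilde L_k>k-m\}$ is thus a sum of $m$ of the $\lambda_a$. That of $\{L_k^u>k-m\}$ is the sum of the $m$ largest. Therefore $Eg(V_{k-1})\le Eg(V_k)$ for every $k$, which proves $\sigma\preceq\sigma^u$.

The equality of maxima follows because $\sigma=\sigma^u$ for the potential outcomes $r_{ij}\equiv u_{ij}$, which satisfy $H_F$.

(b) We use a potential function, as in the theory of cyclically monotone maps (Rockafellar, 1966). Let $h_{il}=q_{i,l+1}-q_{il}$, and define
$$\psi_{ij}(k)=\sum_{l<k}h_{il}\{r_{ij}(z_{il})\},\qquad\Psi(x)=\sum_{i,k}\psi_{ix_{ik}}(k).$$
Fix a unit $ij$ and a position $k$, and write $y=r_{ij}(z_{ik})$. Under $H_\le$, $h_{il}\{r_{ij}(z_{il})\}$ is at most $h_{il}(y)$ for $l\ge k$, and at least $h_{il}(y)$ for $l<k$. Summing between $k$ and any position $k'$, on either side of $k$, gives
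$$\psi_{ij}(k')-\psi_{ij}(k)\le q_{ik'}(y)-q_{ik}(y).$$
Apply this to every unit, with $k$ its position under $X$ and $k'$ its position under $x'$. Then $y=R_{ij}$, and summing over units yields
$$\Psi(x')-\Psi(X)\le T(x',R)-T(X,R).$$
Consequently
$$p_P\ge P\{x':\Psi(x')\ge\Psi(X)\}.$$
The function $\Psi$ is non-random and $X$ has law $P$, so the right side is a valid $p$-value. Hence so is $p_P$, and so is anything larger.

If $P\in\mathcal A$, apply Corollary 2, for each realized $R$, to constant potential outcomes equal to $R$. This gives $p^+(Y)\ge p_P$. ∎

### A.5 Proof of Theorem 5

Let $\widetilde K=\sum_{i,k}v_{ik}(\widetilde L_{ik}-1)$. By Theorem 2, $\mathrm{pr}(\widetilde K\le\kappa)\ge1-\alpha$, and this event does not involve $c$.

Fix $c$ and a position $(i,l)$ whose occupant has $\tau_{iX_{il}}\le c$. For $k>l$,
$$r_{iX_{il}}(z_{ik})\le Y_{il}+c(z_{ik}-z_{il}).$$
If $k$ contributes to $D_{il}(c)$, then unit $X_{il}$ is strictly below unit $X_{ik}$ at dose $z_{ik}$, so it is counted in $\widetilde L_{ik}-1$. Therefore
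$$\sum_{(i,l):\ \tau_{iX_{il}}\le c}D_{il}(c)\le\widetilde K .$$
The sum omits exactly $\nu(c)$ of the $N$ terms. On $\{\widetilde K\le\kappa\}$, deleting the $\nu(c)$ largest terms therefore leaves a sum of at most $\kappa$. Thus $\widehat\nu(c)\le\nu(c)$ for every $c$ on that event. ∎
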